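# THE GENERALIZED QUADRATIC PROGRAMMING METHOD IS MINIMAX OPTIMAL FOR CONVEX PROGRAMS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study convex programs in which the curvature of each function lies between $H_j/\kappa$ and $H_j$, for a known positive semidefinite matrix $H_j$ of its own. From a feasible point, the method that solves one generalized quadratic program per iteration reduces the cost error by the factor $(1-1/\kappa)^N$ in $N$ evaluations. We prove that, when the numbers of variables and constraints are unrestricted, this is exactly the best factor that any method can guarantee. The lower bound allows randomization, arbitrary local information and batches of evaluations, and polynomially many constraints suffice to approach it. Thus the acceleration that is available when all functions share one matrix is lost when they do not.

We also bound the effect of the number $p$ of constraints. Up to logarithms, a deterministic method needs on the order of $\min\{\kappa,p^{1/6}\sqrt\kappa\}$ evaluations to halve the error in high dimension. Order $\min\{\kappa,\sqrt{p\kappa}\}$ suffices when Slater's condition holds and the constraint matrices have a positive definite sum.

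## KEY WORDS

Generalized quadratic program, methods of feasible directions, rate of convergence, lower complexity bounds, acceleration, method of centers.

## 1. INTRODUCTION

The subject of this paper is the convex program

$$\min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le 0\ \ \forall j\in\underline p\},\tag{1.1}$$

where $\underline p=\{1,\dots,p\}$ and the functions are continuously differentiable. Given positive semidefinite matrices $H_0,\dots,H_p$, let $\tilde f^j(h\mid x)=f^j(x)+\langle\nabla f^j(x),h\rangle+\frac12\langle h,H_jh\rangle$. Polak [Pol.1] proposed taking steps that solve the *generalized quadratic program*

$$\mathrm{GQP}(x):\quad\min_h\{\tilde f^0(h\mid x)\mid \tilde f^j(h\mid x)\le0\ \ \forall j\in\underline p\}.\tag{1.2}$$

Wiest and Polak [Wie.1] made this idea implementable for $H_j=\gamma I$, and proved a linear rate governed by a ratio of curvature bounds at the solution. They observed that one attraction of (1.2) is its ability to give each constraint its own curvature, although their analysis uses a single matrix. We ask how fast a method can be when it has this separate curvature information.

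We measure the quality of the matrices by a number $\kappa>1$ such that, for all $x,h$ and $j=0,\dots,p$,

$$\frac1{2\kappa}\langle h,H_jh\rangle\le f^j(x+h)-f^j(x)-\langle\nabla f^j(x),h\rangle\le\frac12\langle h,H_jh\rangle.\tag{1.3}$$

This condition is invariant under linear changes of variables and positive rescaling of each function. It covers functions $f^j(x)=g^j(A_jx)$ with $g^j$ of condition number $\kappa$ and $A_j$ arbitrary, a structure studied for minimax problems in [Pol.2].

Much is known about methods based on (1.2). Superlinear local convergence with second derivatives is proved in [Ani.1, Fuk.1]. When the $H_j$ are multiples of the identity, (1.2) is the moving balls subproblem, for which unaccelerated rates are given in [Aus.1, Boo.1, Doi.1]. If all the $H_j$ equal one positive definite matrix, Nesterov's scheme [Nes.1, Section 2.3] needs only order $\sqrt\kappa$ evaluations, up to logarithms, for any number of constraints. Zhang and Lan [Zha.1] obtain the optimal accelerated rate in terms of the Euclidean smoothness of the Lagrangian.

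Under (1.3), the Lagrangian has condition number at most $\kappa$ in the metric $H_0+\sum_j\lambda^jH_j$, for every multiplier vector $\lambda\ge0$. One might therefore expect order $\sqrt\kappa$ in general. We show that this is false. All the results assume (1.3) and a feasible starting point.

**(a)** Over problems of all sizes, the smallest relative cost error that a method can guarantee after $N$ rounds of evaluations is exactly $(1-1/\kappa)^N$. The plain GQP iteration attains it (Theorem 3.1 and Corollary 3.1).

**(b)** Let $\tau=\min\{\kappa,p^{1/3}\}$ exceed an absolute constant. In high dimension, a deterministic method needs $\Omega(\sqrt{\kappa\tau}/\log\tau)$ evaluations to halve the error (Theorem 4.1). Thus the price of separate metrics is polynomial in $p$ even when $\kappa$ is much larger than $p$. Moreover, $\kappa^3$ constraints leave at most a logarithmic gain over the GQP iteration.

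**(c)** If Slater's condition holds and $\sum_{j\in\underline p}H_j$ is positive definite, a method of centers reaches relative error $\varepsilon$ in $O((p+\sqrt{p\kappa})\log(p\kappa/\varepsilon))$ evaluations (Theorem 5.1). For such problems, polynomially many constraints are therefore necessary to prevent acceleration.

Result (a) concerns (1.2) with general matrices. It does not assert that the algorithm of [Wie.1], with $H_j=\gamma I$, is optimal.

The closest earlier result that we know is that of Dragomir, Taylor, d'Aspremont and Bolte [Dra.1], who showed that Bregman gradient methods cannot be accelerated under relative smoothness. Their reference function is part of the hard instance and is accessed through an oracle. Here every reference function is an explicit quadratic, and computation between evaluations is unrestricted. The exact complexity of the unconstrained, single-metric problem is treated in [Dro.1]. Our proofs borrow the resisting oracle and staggered maximum of [Nem.1], the local smoothing of [Guz.1], and the use of flat regions against randomized methods, as in [Woo.1]. The new device is a path hidden in a layered graph whose edges are constraints.

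Section 2 reviews the GQP iteration. Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Two known results are stated in the Appendix.

## 2. PROPERTIES OF THE GQP ALGORITHM

Throughout, $m=1/\kappa$ and $|\cdot|$ is the Euclidean norm. A *problem of class $\mathcal C(\kappa)$* consists of a program (1.1) that has a solution $\hat x$, matrices satisfying (1.3), and a feasible point $x_0$ that is not a solution. The *relative error* of a feasible point $x$ is

$$E(x)=\frac{f^0(x)-f^0(\hat x)}{f^0(x_0)-f^0(\hat x)}.\tag{2.1}$$

We set $E(x)=+\infty$ if $x$ is infeasible.

**Algorithm 2.1**

*Data:* $x_0$; $H_0,\dots,H_p$; $i=0$.

*Step 1:* Compute a solution $h_i$ of $\mathrm{GQP}(x_i)$.

*Step 2:* Set $x_{i+1}=x_i+h_i$, increase $i$ by one, and return to Step 1. □

The following bound comes from a standard argument.

**Theorem 2.1:** *On a problem of class $\mathcal C(\kappa)$, Algorithm 2.1 is well defined, its iterates are feasible, and $E(x_N)\le(1-m)^N$.*

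**Proof:** The left inequality in (1.3) gives, for all $x$, $w$ and $j$,

$$\tilde f^j(m(w-x)\mid x)\le(1-m)f^j(x)+mf^j(w).\tag{2.2}$$

Suppose that $x_i$ is feasible. By (2.2), $m(\hat x-x_i)$ is feasible for $\mathrm{GQP}(x_i)$. By the right inequality in (1.3), every $h$ feasible for $\mathrm{GQP}(x_i)$ yields a feasible point $x_i+h$ with $f^0(x_i+h)\le\tilde f^0(h\mid x_i)$. Hence $\mathrm{GQP}(x_i)$ is bounded below, and it has a solution by Theorem A.1. Finally, (2.2) with $j=0$ gives $f^0(x_{i+1})\le(1-m)f^0(x_i)+mf^0(\hat x)$. □

We compare Algorithm 2.1 with the following class of methods.

**Definition 2.1:** A *local method with $N$ rounds and batch size $K$* is given $n,p,\kappa,x_0$ and the matrices $H_j$. In round 1 it evaluates the problem at $x_0$. In each later round it evaluates the problem at up to $K$ points of $\mathbb R^n$, feasible or not. It then returns a point $\bar x$. The method may be randomized.

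The only restriction is locality. If two problems with the same given data coincide in a neighborhood of every point evaluated so far, then, for the same random seed, the method makes the same next choice on both. □

An evaluation may thus reveal every existing derivative of every function. Algorithm 2.1, stopped at $x_N$, is a local method with $N$ rounds and batch size 1.

## 3. THE OPTIMALITY OF THE GQP ALGORITHM

**Theorem 3.1:** *Let $\kappa>1$, $\varepsilon\in(0,1)$ and $N,K\ge1$. For every local method with $N$ rounds and batch size $K$, there is a problem of class $\mathcal C(\kappa)$ on which, with probability at least $1-\varepsilon$,*

$$E(\bar x)\ge(1-\varepsilon)(1-1/\kappa)^N.\tag{3.1}$$

*The problem has a bounded feasible set and satisfies Slater's condition. For $\kappa\ge2$ it has $n\le p=O(K^2N^9\kappa^4\varepsilon^{-6})$.*

Together with Theorem 2.1, this determines the minimax error.

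**Corollary 3.1:** *For all $\kappa>1$ and $N,K\ge1$,*

$$\inf_{\text{local methods}}\ \sup_{\mathcal C(\kappa)}\ \mathbb E\min\{1,E(\bar x)\}=(1-1/\kappa)^N,$$

*where the supremum includes all $n$ and $p$. The infimum is attained by Algorithm 2.1.* □

The construction starts from a scalar observation. The constraint $m(d^2-d)\le0$ allows $0\le d\le1$. After $(1-m)d^2$ is added, it allows only $0\le d\le m$. Both constraints satisfy (1.3) with the same matrix. We call the first an *open gate* and the second a *closed gate*. We place a gate on each edge of a layered graph and close the gates along a random path. A round of evaluations will reveal only one more edge of that path.

Set

$$\eta=\frac{\varepsilon m(1-m)}{18N},\qquad\delta=\frac{(1-m)\eta}{10},\qquad B=\Big\lceil\frac{KN^2}{\varepsilon\delta^2}\Big\rceil .\tag{3.2}$$

The function $\chi(r)=m(r^2-r)+(1-m)(r-\sqrt3\delta)^2$ is negative at $r=m$, and it satisfies $\chi(r)\ge r(r-m-2\sqrt3\delta)$. It therefore has a root $r\in[m,m+4\delta]$. Fix this root, and let $\theta=1-r\in(0,1)$.

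The components of $x$ are $y_{t,a}$, for $0\le t\le N$, and $z_{t,a,b}$, for $0\le t<N$, where $a,b\in\{1,\dots,B\}$. For $t<N$, let $u_t$ be the subvector consisting of all $y_{t,a}$ and $z_{t,a,b}$ with first index $t$. Let $P_t$ be the projection onto these coordinates, and let $s_t=(1+|u_t|^2)^{1/2}$.

For an edge $e=(t,a,b)$, put $d_e=y_{t,a}-\theta z_{t,a,b}$ and $v_e=\nabla d_e$. With $c_+=\max\{c,0\}$, the two forms of its gate are

$$f_e^{\rm open}=\frac m2(d_e^2-d_e)+\frac\eta2(|u_t|^2-2),\tag{3.3a}$$

$$f_e^{\rm closed}=f_e^{\rm open}+\frac{1-m}2(d_e-\delta s_t)_+^2.\tag{3.3b}$$

Both are assigned the matrix $H_e=v_ev_e^T+(\eta+5\delta)P_t$.

A *path* is a sequence $a_0=1,a_1,\dots,a_N$ in $\{1,\dots,B\}$. Given a path and $0\le k\le N$, let $\mathrm P^k$ be the problem of minimizing $-y_{0,1}$, from $x_0=0$, subject to

$$y_{0,1}\le1,\qquad|x|^2\le2N+1,\qquad z_{t,a,b}\le y_{t+1,b},\qquad f_e\le0,\tag{3.4}$$

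for all edges $e=(t,a,b)$. The gates $(t,a_t,a_{t+1})$ with $t<k$ are closed, and all others are open. Affine functions are assigned the matrix $0$, and the ball constraint is assigned $2I$. The given data do not depend on the path, and $\mathrm P^k$ depends only on $a_1,\dots,a_k$. There are $p=2NB^2+2$ constraints, which gives the size bound in the theorem.

**Lemma 3.1:** *Both functions in (3.3) satisfy (1.3) with the matrix $H_e$.*

**Proof:** We drop the subscripts. Along any line, the function $\frac12(d-\delta s)_+^2$ is continuously differentiable and piecewise twice differentiable. Its Hessian is zero where $d<\delta s$. Where $d>\delta s$, it equals

$$(v-\delta\nabla s)(v-\delta\nabla s)^T-\delta(d-\delta s)\nabla^2s .$$

We have $|v|\le\sqrt2$, $|\nabla s|\le1$, $0\preceq\nabla^2s\preceq P/s$ and $d\le\sqrt2s$. Hence this matrix differs from $vv^T$ by a matrix lying between $-5\delta P$ and $5\delta P$.

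The Hessian of either gate thus lies between $mvv^T+(\eta-5\delta)P$ and $H_e$. By (3.2), $\eta-5\delta\ge m(\eta+5\delta)$. Integrating twice along lines gives (1.3). □

**Lemma 3.2:** *Problem $\mathrm P^N$ is of class $\mathcal C(\kappa)$ and satisfies Slater's condition. Each of its feasible points satisfies*

$$E(x)=1-y_{0,1}\ge\rho^N(1-y_{N,a_N}),\tag{3.5}$$

*for a constant $\rho\ge(1-m)(1-\varepsilon/(2N))$.*

**Proof:** Every gate has the value $-\eta$ at $0$. Hence $0$ is feasible, and a point with $z=0$ and all $y_{t,a}$ small and positive is strictly feasible.

Let $\hat x$ have $y_{t,a_t}=1$ and $z_{t,a_t,a_{t+1}}=1$ along the path, and zeros elsewhere. At $\hat x$ we have $|u_t|^2=2$. Each open gate has $d_e\in\{0,1\}$, and so has value $0$. Each closed gate has $d_e=r$, and so has value $\chi(r)/2=0$. The other constraints hold as well. Thus $\hat x$ is a solution, with cost $-1$, and $E(x)=1-y_{0,1}$ for feasible $x$.

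The gradient of the closed gate of layer $t$ at $\hat x$ is $Av_e+CP_t\hat x$, where

$$A=r-\frac m2-(1-m)\sqrt3\delta\ge\frac m4,\qquad C=\eta-(1-m)(r-\sqrt3\delta)\frac\delta{\sqrt3}\in[0,\eta].$$

This gradient involves only the coordinates $y=y_{t,a_t}$ and $z=z_{t,a_t,a_{t+1}}$. By convexity, every feasible point satisfies

$$(A+C)(y-1)+(C-\theta A)(z-1)\le0 .$$

Equivalently, $1-y\ge\rho(1-z)$, where

$$\rho=\frac{\theta A-C}{A+C}\ge\theta-\frac{2C}A\ge1-m-\frac{9\eta}m=(1-m)\Big(1-\frac\varepsilon{2N}\Big)>0 .$$

Since $z\le y_{t+1,a_{t+1}}$, we obtain $1-y_{t,a_t}\ge\rho(1-y_{t+1,a_{t+1}})$. Iterating over $t$ gives (3.5). □

**Proof of Theorem 3.1:** Fix the random seed of the method, and draw $a_1,\dots,a_N$ independently and uniformly. Consider a simulated run in which round $i$ is answered from $\mathrm P^{i-1}$. In this run, the points of round $i\ge2$ depend only on $a_1,\dots,a_{i-2}$. The output $\bar x$ depends only on $a_1,\dots,a_{N-1}$.

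Problems $\mathrm P^{i-1}$ and $\mathrm P^N$ coincide near a point $x$ if

$$d_{(t,a_t,a_{t+1})}(x)<\delta s_t(x)\qquad\text{for }i-1\le t<N.\tag{3.6}$$

This holds at $x=0$, which settles round 1. Let $x$ be a point of round $i\ge2$, and let $t\ge i-1$. The pair $(a_t,a_{t+1})$ is uniform and independent of $x$. Conditionally on $x$, therefore,

$$\mathbb E\,d_{(t,a_t,a_{t+1})}^2\le\frac2B\sum_ay_{t,a}^2+\frac2{B^2}\sum_{a,b}z_{t,a,b}^2\le\frac{2s_t^2}B .$$

By Markov's inequality, (3.6) fails for this $x$ and $t$ with probability at most $2/(\delta^2B)$. There are at most $KN(N-1)/2$ such pairs $(x,t)$.

Similarly, $a_N$ is independent of $\bar x$. The event that both $|\bar x|^2\le2N+1$ and $\bar y_{N,a_N}\ge\delta\sqrt{2N+1}$ has probability at most $1/(\delta^2B)$. The total probability of all these exceptional events is at most $KN^2/(\delta^2B)\le\varepsilon$.

Outside them, locality and induction on the rounds show that the simulated run is the true run on $\mathrm P^N$. If $\bar x$ is infeasible, (3.1) holds trivially. Otherwise $\bar y_{N,a_N}<\delta\sqrt{2N+1}\le\varepsilon/2$, and Lemma 3.2 gives

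$$E(\bar x)\ge(1-m)^N(1-\varepsilon/2)^2\ge(1-\varepsilon)(1-m)^N .$$

Averaging over the seed, we find one path for which (3.1) holds with probability at least $1-\varepsilon$. □

Corollary 3.1 remains true if every $H_j$ must be positive definite. Add $\omega(|x|^2-2N-1)$ to every function and $2\omega I$ to every matrix. The points $0$ and $\hat x$ remain feasible, and the probability estimates are unchanged. Feasible points violate (3.4) by $O(\omega)$, so (3.5) changes by $O(\omega)$, uniformly in the path. Now let $\omega\to0$.

## 4. THE EFFECT OF THE NUMBER OF CONSTRAINTS

Theorem 3.1 uses many constraints. We now show that a smaller number already has a polynomial effect, however large $\kappa$ is.

**Theorem 4.1:** *There are absolute constants $c,\tau_0>0$ with the following property. Suppose that $\tau=\min\{\kappa,p^{1/3}\}\ge\tau_0$. For every deterministic local method that makes at most $c\sqrt{\kappa\tau}/\log\tau$ evaluations, there is a problem of class $\mathcal C(\kappa)$ with $p$ constraints, in sufficiently high dimension, on which $E(\bar x)>1/2$. The problem satisfies Slater's condition, and $\sum_{j\in\underline p}H_j$ is positive definite.*

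We use fewer layers than before, but give each gate a lock. Telling a closed gate from an open one will take many evaluations directed at that gate.

Let $L$ be the largest integer with $2^{L/2}\le\tau/600$. Set

$$B=2^L,\quad S=\Big\lfloor\frac{\sqrt{B/320}}L\Big\rfloor,\quad T=SL,\quad q=80T,\quad\delta=\frac1q,$$

$$J=\Big\lfloor\sqrt{\frac\kappa{128q}}\Big\rfloor,\qquad\ell=2J,\qquad N=SJ .$$

For large $\tau_0$ we have $S,J\ge1$ and $N\ge c\sqrt{\kappa\tau}/\log\tau$. Moreover,

$$4Tq\le B,\qquad16q\ell^2<\kappa-1,\qquad4BT+2\le p.\tag{4.1}$$

The graph has layers $0,\dots,T$, each with node set $\mathbb Z/B\mathbb Z$. The edge $e=(t,a,\sigma)$, with $\sigma\in\{0,1\}$, joins node $a$ of layer $t$ to node $2a+\sigma$ of layer $t+1$. The $B$ paths of length $L$ that leave a given node end at distinct nodes.

The variables are a scalar $y_{t,a}$ for each node, and a scalar $z_e$ and a vector $w_e\in\mathbb R^{N+\ell}$ for each edge. Let $d_e=y_{t,a}-z_e$, and let $D_t\in\mathbb R^{2B}$ list the numbers $d_e$ for the edges leaving layer $t$. The gate of $e$ will depend on $x$ through $\omega_e=(d_e,w_e,D_t)$. On triples $\omega=(d,w,D)$ we use the norm

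$$\|\omega\|^2=d^2+|w|^2+\delta|D|^2 .$$

Each edge has orthonormal *keys* $\xi_{e,1},\dots,\xi_{e,\ell}$. With $\alpha_i=1-i/(4\ell)$, its *pieces* are

$$l_0=\delta(1+|D|_{(q)}),\qquad l_i=\alpha_id-\sqrt\ell\,\langle\xi_{e,i},w\rangle\ \ (1\le i\le\ell),\qquad l_{\ell+1}=\alpha_{\ell+1}d .$$

Here $|D|_{(q)}$ is the sum of the $q$ largest absolute values of the entries of $D$. Every piece is convex and $\sqrt{2\ell}$-Lipschitz in the norm $\|\cdot\|$.

If $g$ is the maximum of a family of pieces that includes $l_0$, then $g\ge\delta$. Define

$$M[g](\omega)=\min_{\omega'}\Big\{\frac q2g(\omega')^2+\frac{\kappa-1}2\|\omega'-\omega\|^2\Big\}.\tag{4.2}$$

This Moreau envelope is convex and has a $(\kappa-1)$-Lipschitz gradient.

**Lemma 4.1:** **(a)** *$qg^2/4\le M[g]\le qg^2/2$.*

**(b)** *Adding to the family any pieces whose values at $\omega$ are at most $(1-1/(4\ell))g(\omega)$ does not change $M[g]$ near $\omega$.*

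**Proof:** Let $\omega'$ attain the minimum in (4.2). Then $g(\omega')\le g(\omega)$, and the optimality condition gives $(\kappa-1)\|\omega'-\omega\|\le q\sqrt{2\ell}\,g(\omega)$. Between $\omega$ and $\omega'$, each piece therefore changes by at most $\gamma g(\omega)$, where

$$\gamma=\frac{2q\ell}{\kappa-1}<\frac1{8\ell}$$

by (4.1). In particular $g(\omega')\ge(1-\gamma)g(\omega)$, which gives the lower bound in (a). The upper bound follows by taking $\omega'=\omega$.

If an added piece satisfies $l(\omega)<(1-2\gamma)g(\omega)$, then $l(\omega')<g(\omega')$, and the minimum in (4.2) is unchanged. This strict inequality holds under the hypothesis of (b), and it persists near $\omega$. □

Let $g_e=\max_{0\le i\le\ell}l_i$ for an open gate, and $g_e=\max_{0\le i\le\ell+1}l_i$ for a closed gate. Define

$$f_e(x)=\tfrac12\|\omega_e\|^2+M[g_e](\omega_e)-d_e-3\delta .\tag{4.3}$$

This function satisfies (1.3) with $\langle x,H_ex\rangle=\kappa\|\omega_e\|^2$. The matrix does not depend on the keys or on the state of the gate.

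Close the gates along a path $a_0=0,a_1,\dots,a_T$, and leave all others open. Consider the problem of minimizing $-y_{0,0}$, from $x_0=0$, subject to

$$y_{0,0}\le1,\qquad|x|^2\le3T+1,\qquad z_{(t,a,\sigma)}\le y_{t+1,2a+\sigma},\qquad f_e\le0 .\tag{4.4}$$

As before, affine functions have matrix $0$ and the ball constraint has matrix $2I$. By (4.1) there are at most $p$ constraints, and we pad the list with constant ones.

**Lemma 4.2:** *This problem is of class $\mathcal C(\kappa)$ and satisfies Slater's condition. Each of its feasible points satisfies*

$$E(x)=1-y_{0,0}\ge1-\tfrac{19}{80}-y_{T,a_T}.$$

**Proof:** Every gate is negative at $0$. Feasibility of $0$ and Slater's condition follow as in Lemma 3.2.

Set $y=z=1$ along the path. On each off-path edge $e$ that leaves a node of the path, set $w_e=\ell^{-1/2}\sum_i\xi_{e,i}$. Set all other variables to zero. Then $|x|^2=3T+1$, each $D_t$ has a single nonzero entry, equal to $1$, and every gate has $g_e=2\delta$. By Lemma 4.1(a), $f_e\le-\delta/2$ for all $e$. This point is therefore a solution, with cost $-1$.

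Now let $x$ be feasible, and let $e$ be a closed gate with $d_e>0$. Since $g_e\ge d_e/2$, Lemma 4.1(a) gives $d_e^2/(16\delta)\le d_e+3\delta$. Hence $d_e\le19\delta$. It follows that $y_{t,a_t}\le19\delta+y_{t+1,a_{t+1}}$ for each $t$. Summing over $t$ completes the proof, since $T\delta=1/80$. □

**Proof of Theorem 4.1:** We may assume that the method makes exactly $N$ evaluations. We choose the keys and the path while it runs.

*The keys.* Call an edge $e$ *heavy* at $x$ if $d_e\ge l_0$. Fewer than $q$ edges of any layer are heavy at a given point. Indeed, $q$ heavy edges would give $|D_t|_{(q)}\ge ql_0=1+|D_t|_{(q)}$.

The *count* of an edge is the number of points evaluated so far, including the current one, at which it was heavy. When the count of $e$ rises to $k\le\ell$, choose $\xi_{e,k}$ orthogonal to the earlier keys of $e$ and to the $w_e$-components of all points evaluated so far. The dimension $N+\ell$ permits this. Keys that remain unchosen at the end are chosen by the same rule.

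Answer each evaluation using $l_0$, the pieces whose keys have been chosen, and $l_{\ell+1}$ if the gate has already been closed. We will close a gate only while its count is at most $\ell$.

These answers agree locally with the final problem. To see this, note that a piece $l_i$ omitted from an answer has the value $\alpha_id_e$ at the evaluated point. There are three cases.

- If $e$ is not heavy, this value is at most $(1-1/(4\ell))l_0$.
- If $e$ is heavy with count $k\le\ell$, then $i>k$ and $l_k=\alpha_kd_e>0$. The value is thus at most $(1-1/(4\ell))l_k$.
- If $e$ is heavy with count above $\ell$, no piece of the final gate is omitted.

In each case Lemma 4.1(b) applies.

*The path.* Call an edge *fresh* if its count is at most $J$. Call a node *good* if at least $3B/4$ of the paths of length $L$ that leave it consist of fresh edges.

At any time, fewer than $Nq/J=Sq$ edges of each layer are not fresh. A uniformly random path from a uniformly random node uses a uniformly random edge in each layer. By (4.1), it contains an edge that is not fresh with probability at most $LSq/(2B)\le1/8$. Therefore, at any time, at least half of the nodes in each layer $t\le T-L$ are good.

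Divide the run into $S$ stages of $J$ evaluations. We arrange that, at the start of stage $k$, the path has been fixed up to layer $(k-1)L$ and ends at a good node. This is true for $k=1$, because all counts are zero.

At the end of stage $k$, at least $3B/4$ continuations of length $L$ have all their counts at most $2J=\ell$. Their endpoints are distinct. If $k<S$, one of these endpoints is good. We choose that continuation and close its gates.

If $k=S$, we first obtain the output $\bar x$. If it violates the ball constraint, any of the continuations will do. Otherwise, one of the endpoints satisfies

$$\bar y_{T,a_T}^2\le\frac{4(3T+1)}{3B}<\frac1{16},$$

and we choose that continuation and close its gates. By Lemma 4.2, $E(\bar x)>1-\frac{19}{80}-\frac14>\frac12$. □

## 5. AN ACCELERATED METHOD OF CENTERS

When there are few constraints, Algorithm 2.1 can be improved. We use Huard's method of centers [Hua.1], with the cost counted $p$ times as in [Ren.1], and we center by short accelerated runs. The iterates are feasible, but the inner runs may evaluate at infeasible points.

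In this section we assume Slater's condition and that $\sum_{j\in\underline p}H_j$ is positive definite. The feasible set is then compact.

For a cost level $c$, define $2p$ *slacks* $s_i$. They are the functions $-f^j$, $j\in\underline p$, together with $p$ copies of $c-f^0$. We write $H_{(i)}$ for the matrix belonging to $s_i$. Let $X_c$ be the set on which all slacks are nonnegative.

Let $\phi(u)=\log u$ for $u\ge1/2$, continued linearly with slope $2$ for $u<1/2$. For $u\in\mathbb R^{2p}$, put

$$\Psi(u)=\min\Big\{\sum_i\phi(u_i),\ \min_iu_i-\tfrac12\Big\}.$$

The function $\Psi$ is concave and nondecreasing, and $\Psi(u-e)\ge\Psi(u)-2\sum_ie_i$ for $e\ge0$.

Given a point $x$ with positive slacks, define

$$u_i(y)=\frac{s_i(y)}{s_i(x)},\qquad F(y)=-\Psi(u(y)),\qquad\|h\|^2=\sum_i\frac{\langle h,H_{(i)}h\rangle}{s_i(x)}.\tag{5.1}$$

Let $F(\cdot\mid y')$ be obtained from $F$ by linearizing every $u_i$ at $y'$. Both functions are convex, and (1.3) gives

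$$F(y\mid y')\le F(y)\le F(y\mid y')+\|y-y'\|^2 .\tag{5.2}$$

**Algorithm 5.1**

*Data:* $x_0$; $\varepsilon\in(0,1)$; $c=f^0(x_0)$; $k=\lceil\sqrt{12\kappa/p}\,\rceil$.

*Step 1:* For $j=0,\dots,p$, let $h^j$ minimize $\tilde f^j(\cdot\mid x_0)$ over those $h$ that are feasible for $\mathrm{GQP}(x_0)$ and satisfy $\tilde f^0(h\mid x_0)\le c$. Set $x=x_0+\frac1{p+1}\sum_jh^j$.

*Step 2:* Form (5.1). Starting from $x$, apply $k$ iterations of the scheme in Theorem A.2 to $F$, and call the result $x'$.

*Step 3:* If $F(x')\le-1/6$, replace $x$ by $x'$. Otherwise, replace $c$ by $(c+f^0(x))/2$.

*Step 4:* If $c$ has been reduced $\lceil16\log(1/\varepsilon)\rceil$ times, return $x$. Otherwise, go to Step 2. □

**Lemma 5.1:** *If $U=\max_{w\in X_c}\sum_iu_i(w)\ge8p$, then Step 2 produces $F(x')\le-1/6$.*

**Proof:** Let $w$ attain $U$. Applying (1.3) at the midpoint of $x$ and $w$, which lies in $X_c$, gives

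$$U\ge\sum_iu_i\Big(\frac{x+w}2\Big)\ge\frac{2p+U}2+\frac m8\|w-x\|^2 .$$

Hence $w'=x+(w-x)/U$ satisfies $\|w'-x\|^2\le4\kappa/U\le\kappa/(2p)$.

By concavity, $u_i(w')\ge1+a_i$, where $a_i=(u_i(w)-1)/U\in[-1/8,1]$. The negative $a_i$ have total magnitude $\nu\le2p/U\le1/4$. The positive ones have total at least $3/4+\nu$.

We have $\log(1+a)\ge a\log2$ on $[0,1]$, and $\log(1+a)\ge2a\log2$ on $[-1/2,0]$. Therefore

$$\sum_i\log u_i(w')\ge\Big(\frac34-\nu\Big)\log2>\frac13 .$$

Also $\min_iu_i(w')-\frac12\ge\frac38$, so $F(w')\le-1/3$. Theorem A.2 and (5.2) now give

$$F(x')\le-\frac13+\frac{2\kappa}{p(k+1)^2}\le-\frac16 .\qquad\square$$

**Theorem 5.1:** *Consider a problem of class $\mathcal C(\kappa)$ that satisfies Slater's condition and has $\sum_{j\in\underline p}H_j$ positive definite. Algorithm 5.1 returns a feasible point with $E(x)\le\varepsilon$ after*

$$O\big((p+\sqrt{p\kappa})\log(2p\kappa/\varepsilon)\big)$$

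*evaluations of the functions and their gradients.*

**Proof:** Let $\sigma_i$ be the maximum of $s_i$ over $X_c$ at the initial level $c=f^0(x_0)$. Since $x_0$ is not a solution, Slater's condition gives $\sigma_i>0$.

For each $w\in X_c$, the vector $m(w-x_0)$ is admissible in Step 1, by (2.2), and its model slacks are at least $ms_i(w)$. The model slacks are concave and lie below the true ones. Hence the point produced by Step 1 satisfies $s_i(x)\ge m\sigma_i/(p+1)$ for all $i$.

Consider the potential

$$\Pi=\sum_i\log\frac{s_i(x)}{\sigma_i}.$$

Initially $\Pi\ge-2p\log((p+1)\kappa)$. If $F(x')\le-1/6$, then every $u_i(x')\ge2/3$. The new point thus has positive slacks, and $\Pi$ increases by at least $1/6$. A reduction of $c$ keeps the slacks positive and decreases $\Pi$ by $p\log2$.

Since $c$ never increases, $\Pi\le0$ throughout. Step 2 is therefore executed $O(p\log(2p\kappa/\varepsilon))$ times. Each execution uses at most $k+1$ evaluations, which gives the stated count.

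Whenever $c$ is reduced, Lemma 5.1 shows that $U<8p$. Since $\hat x\in X_c$, this implies $c-f^0(\hat x)<8(c-f^0(x))$. The reduction thus multiplies $c-f^0(\hat x)$ by at most $15/16$. At termination,

$$f^0(x)-f^0(\hat x)<c-f^0(\hat x)\le\varepsilon\,\big(f^0(x_0)-f^0(\hat x)\big).\qquad\square$$

## 6. CONCLUSION

When each function is known up to a factor $\kappa$ in its own metric, and the size of the problem is unrestricted, the plain GQP iteration has the smallest possible worst-case error after every number of evaluations. Momentum, memory, randomization, higher derivatives and batches of evaluations cannot improve on it.

For a fixed number of constraints, consider the problems that satisfy the assumptions of Theorem 5.1. Theorems 2.1, 4.1 and 5.1 place the deterministic, dimension-free cost of halving the error between

$$\min\{\kappa,\ p^{1/6}\sqrt\kappa\}\qquad\text{and}\qquad\min\{\kappa,\ p^{1/2}\sqrt\kappa\},$$

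up to logarithmic factors. We have not determined the exact exponent of $p$. Our hard problems are not quadratic, and we make no claim about the subclass of quadratic problems.

## 7. APPENDIX

**Theorem A.1 [Luo.1]:** *If a convex quadratic function is bounded below on a nonempty set defined by finitely many convex quadratic inequalities, then it attains its infimum on that set.* □

The next result is the accelerated scheme of [Nes.1, Tse.1]. We include the short proof for the form used above.

**Theorem A.2:** *Suppose that $F$ and every $F(\cdot\mid y')$ are finite and convex, and satisfy (5.2) for a Euclidean norm $\|\cdot\|$. Let $z_0=x_0$ and $\theta_0=1$, and define $\theta_i\in(0,1)$ by $(1-\theta_i)/\theta_i^2=1/\theta_{i-1}^2$. Set*

$$y_i=(1-\theta_i)x_i+\theta_iz_i,\qquad x_{i+1}=\arg\min_y\{F(y\mid y_i)+\|y-y_i\|^2\},\qquad z_{i+1}=x_i+\frac{x_{i+1}-x_i}{\theta_i}.$$

*Then $F(x_k)\le F(w)+4\|w-x_0\|^2/(k+1)^2$ for all $w$ and all $k\ge1$.*

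**Proof:** By (5.2) and the strong convexity of the subproblem,

$$F(x_{i+1})+\|y-x_{i+1}\|^2\le F(y)+\|y-y_i\|^2\qquad\text{for all }y.$$

Taking $y=(1-\theta_i)x_i+\theta_iw$ and using the convexity of $F$, we obtain

$$\frac{F(x_{i+1})-F(w)}{\theta_i^2}+\|w-z_{i+1}\|^2\le\frac{1-\theta_i}{\theta_i^2}\big(F(x_i)-F(w)\big)+\|w-z_i\|^2 .$$

These inequalities telescope, and $\theta_{k-1}\le2/(k+1)$. □

## 8. REFERENCES

[Ani.1] M. Anitescu, "A Superlinearly Convergent Sequential Quadratically Constrained Quadratic Programming Algorithm for Degenerate Nonlinear Programming", *SIAM J. Optim.*, Vol. 12, 2002.

[Aus.1] A. Auslender, R. Shefi and M. Teboulle, "A Moving Balls Approximation Method for a Class of Smooth Constrained Minimization Problems", *SIAM J. Optim.*, Vol. 20, 2010.

[Boo.1] D. Boob, Q. Deng and G. Lan, "Level Constrained First Order Methods for Function Constrained Optimization", arXiv:2205.08011.

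[Doi.1] N. Doikov and Yu. Nesterov, "High-Order Optimization Methods for Fully Composite Problems", *SIAM J. Optim.*, Vol. 32, 2022.

[Dra.1] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont and J. Bolte, "Optimal Complexity and Certification of Bregman First-Order Methods", *Mathematical Programming*, Vol. 194, 2022.

[Dro.1] Y. Drori and A. B. Taylor, "On the Oracle Complexity of Smooth Strongly Convex Minimization", *J. Complexity*, Vol. 68, 2022.

[Fuk.1] M. Fukushima, Z.-Q. Luo and P. Tseng, "A Sequential Quadratically Constrained Quadratic Programming Method for Differentiable Convex Minimization", *SIAM J. Optim.*, Vol. 13, 2003.

[Guz.1] C. Guzmán and A. Nemirovski, "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization", *J. Complexity*, Vol. 31, 2015.

[Hua.1] P. Huard, "Resolution of Mathematical Programming with Nonlinear Constraints by the Method of Centres", in *Nonlinear Programming*, J. Abadie, ed., North-Holland, 1967.

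[Luo.1] Z.-Q. Luo and S. Zhang, "On Extensions of the Frank-Wolfe Theorems", *Comput. Optim. Appl.*, Vol. 13, 1999.

[Nem.1] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[Nes.1] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[Pol.1] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, 1971.

[Pol.2] E. Polak and E. J. Wiest, "Variable-Metric Technique for the Solution of Affinely Parametrized Nondifferentiable Optimal Design Problems", *J. Optim. Theory Appl.*, Vol. 66, 1990.

[Ren.1] J. Renegar, "A Polynomial-Time Algorithm, Based on Newton's Method, for Linear Programming", *Mathematical Programming*, Vol. 40, 1988.

[Tse.1] P. Tseng, "On Accelerated Proximal Gradient Methods for Convex-Concave Optimization", manuscript, University of Washington, 2008.

[Wie.1] E. J. Wiest and E. Polak, "A Generalized Quadratic Programming-Based Phase I-Phase II Method for Inequality-Constrained Optimization", Memorandum UCB/ERL M90/46, University of California, Berkeley, 1990.

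[Woo.1] B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives", *Advances in Neural Information Processing Systems*, Vol. 29, 2016.

[Zha.1] Z. Zhang and G. Lan, "Solving Convex Smooth Function Constrained Optimization Is Almost As Easy As Unconstrained Optimization", arXiv:2210.05807.
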